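# Worst-Case Input-Power Gains of Exponentially ISS Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-to-state stable (ISS) system whose dynamics are locally Lipschitz, uniformly in time, is known to be input-power-to-state stable (IPSS), provided that power is measured by a moving average of $\rho(|u|)$ for a suitable gain $\rho$. This paper determines how fast $\rho$ must grow in the worst case, up to the constant in the exponent, for polynomial systems of degree $d\ge2$ with bounded coefficients that are exponentially ISS with linear gain. It is shown that (a) a gain $s\exp(Cs^{d-1})$ always suffices, (b) for every $d$, some input-affine system in this class requires $\rho(s)\ge\exp(cs^{d-1})$ for all large $s$, and (c) this system can be taken time-invariant if $d\ge3$, and with a single additive input if $d\ge13$. Each time-invariant example is driven to infinity by an input that lies in $L^p$ for every finite $p$.

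## 1 Introduction

An input-to-state stable (ISS) system keeps its state bounded under every input of bounded amplitude [12]. Two related properties allow the amplitude to be unbounded. Integral ISS (iISS) bounds the state in terms of the energy $\int\rho(|u|)$ [13]. Input-power-to-state stability (IPSS), introduced by Haimovich, Liu, Russo and Mancilla-Aguilar [6], bounds it in terms of the largest moving average of $\rho(|u|)$. In both cases the gain $\rho$ decides which unbounded inputs are covered, because a pulse of height $s$ has bounded cost only if its duration is $O(1/\rho(s))$.

Several results deduce such bounds from ISS. For time-invariant systems, ISS implies iISS [13] and robustness to inputs with small moving average [4]. The first implication is extended to time-varying and impulsive systems in [7, 8], under assumptions that are uniform in time. Section 4.2 of [6] shows that ISS implies IPSS, and the existence of a dissipation-form ISS-Lyapunov function, under a local Lipschitz condition that is uniform in time. Each of these results provides *some* gain. In [3], by contrast, the linear moving average is fixed and sufficient conditions are given for it to bound the state. Quadratic energies are obtained in [5, 10], but after nonlinear changes of coordinates.

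The gain $\rho(s)=s$ works for stable linear systems, and $\rho(s)=s^d$ works for $\dot x=-x+u^d$. One may therefore ask whether the theorem of [6] can be improved to give a polynomial gain, at least when the dynamics are polynomial and the ISS estimate has exponential decay and linear gain. We know of no earlier result that decides this.

This paper shows that no such improvement is possible, and finds the best one that is. For example, the cubic system

$$
\begin{aligned}
\dot z_1&=-(1+3u^2)z_1+yz_2(z_1-z_2),\\
\dot z_2&=-(1+3u^2)z_2+yz_2(z_1+z_2)+u^2(u-z_1),\\
\dot y&=-y+z_1
\end{aligned}\tag{1}
$$

is exponentially ISS with linear gain, yet each of its IPSS gains eventually exceeds $\exp(cs^2)$. For systems of degree $d$ with this type of ISS estimate, the worst-case order of $\log\rho(s)$ is exactly $s^{d-1}$. The upper bound (Theorem 1) adapts the trajectory comparison of [7]. The main contribution is the lower bound (Theorem 2). It holds for a time-varying system if $d=2$, for time-invariant input-affine systems if $d\ge3$, and for systems $\dot x=F(x)+Bu$ with scalar $u$ if $d\ge13$. The same systems give lower bounds on iISS gains, and on the supply functions and Lipschitz constants of the Lyapunov functions in [6].

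For systems without inputs, global asymptotic stability does not guarantee a polynomial Lyapunov function [1]. Zhao, Zhao and Gan [14] recently obtained exponential lower bounds on the degree of such functions, using globally exponentially stable fields in which a slow variable reverses an internal motion. A slow reversing variable is also used below. Those results restrict the algebraic form of a Lyapunov function, whereas the present ones restrict the stability estimates themselves.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. An input is a measurable, locally essentially bounded function $u:\mathbb R_{\ge0}\to\mathbb R^m$, and $\|u\|_\infty$ is the essential supremum of $|u|$. For $\rho\in\mathcal K_\infty$ and $T>0$, let

$$
\|u\|_\rho=\int_0^\infty\rho(|u(s)|)\,ds,\qquad
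\|u\|_{\rho,T}=\frac1T\sup_{t\ge0}\int_t^{t+T}\rho(|u(s)|)\,ds .
$$

### 2.2 The class of systems

Consider

$$
\dot x=f(t,x,u),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{2}
$$

The following is Assumption 2 of [6], with the Lipschitz constant normalized.

**Assumption 1.** The function $f$ satisfies $f(t,0,0)=0$ for all $t$, and the following hold.

- A1) There is a continuous nondecreasing $L:\mathbb R_{\ge0}\to[1,\infty)$ such that $|f(t,\xi,\mu)-f(t,\xi',\mu')|\le L(R)(|\xi-\xi'|+|\mu-\mu'|)$ for all $t$ and all $\xi,\xi',\mu,\mu'$ of norm at most $R$.
- A2) The restriction of $f$ to times outside some null set is continuous.

System (2) is *polynomial of degree $d$* if $f$ is a polynomial in $(\xi,\mu)$ of total degree at most $d$, without constant term, whose coefficients are bounded piecewise continuous functions of $t$. Such a system satisfies Assumption 1 with $L(R)=C(1+R^{d-1})$ for some $C$.

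### 2.3 Stability properties and their gains

**Definition 1.** Let (2) be forward complete. Each estimate below is required for all $t\ge t_0\ge0$, all inputs and all solutions, with $\xi=x(t_0)$.

1. The system is *exponentially ISS with linear gain* (eISS) if there are $K,G\ge1$ and $\lambda>0$ such that
$$|x(t)|\le Ke^{-\lambda(t-t_0)}|\xi|+G\|u\|_\infty. \tag{3}$$
2. A function $\rho\in\mathcal K_\infty$ is an *iISS gain* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that
$$|x(t)|\le\beta(|\xi|,t-t_0)+\gamma(\|u\|_\rho). \tag{4}$$
3. It is an *IPSS gain* if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $T>0$ such that
$$|x(t)|\le\beta(|\xi|,t-t_0)+\gamma(\|u\|_{\rho,T}). \tag{5}$$

By causality, only the values of $u$ on $[t_0,t]$ matter. Every IPSS gain is an iISS gain. A $\mathcal K_\infty$ function that dominates a positive multiple of a gain is again a gain.

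### 2.4 Lyapunov functions

For a locally Lipschitz function $V(t,\xi)$, write

$$
D_f^+V(t,\xi,\mu)=\limsup_{\tau\to0^+}\frac{V(t+\tau,\xi+\tau f(t,\xi,\mu))-V(t,\xi)}{\tau}.
$$

Along a solution, the derivative of $V(t,x(t))$ equals $D_f^+V(t,x(t),u(t))$ almost everywhere [6, Section 2.4].

**Definition 2.** Let $V$ be locally Lipschitz, with $\alpha_1(|\xi|)\le V(t,\xi)\le\alpha_2(|\xi|)$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$. It is a *dissipation-form ISS-Lyapunov function with supply* $\chi\in\mathcal K_\infty$ if there is $\alpha\in\mathcal K_\infty$ such that

$$
D_f^+V(t,\xi,\mu)\le-\alpha(|\xi|)+\chi(|\mu|) \tag{6}
$$

for all $\xi,\mu$ and all $t$ outside a null set. It is a *zero-input Lyapunov function* if this is required only for $\mu=0$.

Let $L_V(R)\in[0,\infty]$ be the supremum over $t$ of the Lipschitz constant of $V(t,\cdot)$ on $\{|\xi|\le R\}$. The converse theorem in [6, Section 4.2] provides functions for which every $L_V(R)$ is finite.

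## 3 A sufficient growth rate for IPSS gains

**Theorem 1.** *Let Assumption 1 and (3) hold. Set $T=\lambda^{-1}\log(8K)$ and $A=8G(K+1)$.*

*(a) The function $\rho(s)=sL(As)e^{TL(As)}$ is an IPSS gain.*

*(b) If $f(t,\xi,\mu)=F(t,\xi)+B\mu$ with a constant matrix $B$ of rank $n$, then $\rho(s)=sL(As)$ is an IPSS gain.*

*In both cases there is $M>0$ such that*

$$
|x(t)|\le(K+1)\big(2^{1-(t-t_0)/T}|\xi|+4MT\|u\|_{\rho,T}\big). \tag{7}
$$

**Proof.** Let $r>0$ satisfy $|x(t_0)|\le r$, and consider the interval $[t_0,t_0+T]$. Let $E$ be the integral of $\rho(|u|)$ over this interval, and let $\ell=L((K+1)r)$. Define $v(t)=u(t)$ if $|u(t)|\le r/(8G)$, and $v(t)=0$ otherwise. Then

$$
A|u(t)|\ge\max\{(K+1)r,|u(t)|\}\quad\text{whenever }u(t)\ne v(t). \tag{8}
$$

We compare $x$ with an auxiliary function $\bar x$, for as long as both have norm at most $(K+1)r$.

In case (a), let $\bar x$ be the solution with input $v$ and $\bar x(t_0)=x(t_0)$. By A1) and (8),

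$$
|\dot x-\dot{\bar x}|\le\ell|x-\bar x|+L(A|u|)\,|u-v|.
$$

Since $\ell\le L(A|u|)$ wherever $u\ne v$, Gronwall's inequality gives $|x-\bar x|\le E$. Set $M=1$.

In case (b), let $\bar x(t)=x(t)-\int_{t_0}^tB(u-v)\,ds$. By (8), $|x-\bar x|\le\ell|x-\bar x|\le|B|E$. If $B^+$ is a right inverse of $B$, then $\bar x$ solves (2) with the input

$$
v+B^+\big(F(t,x)-F(t,\bar x)\big),
$$

whose norm is at most $r/(8G)+|B^+||B|E$. Set $M=|B|(1+G|B^+|)$.

In either case, applying (3) to $\bar x$ gives

$$
\max\{|x(t)|,|\bar x(t)|\}\le Ke^{-\lambda(t-t_0)}r+r/8+ME. \tag{9}
$$

Suppose that $4ME\le r$. The right-hand side of (9) is then less than $(K+1)r$, so by continuity (9) holds on the whole interval. In particular, $|x(t_0+T)|\le r/2$.

Apply this on $[t_0+jT,t_0+(j+1)T]$ with $r_j=2^{-j}|\xi|+4MT\|u\|_{\rho,T}$. The cases $r_0=0$ and $r_0=\infty$ are trivial. Since $r_j/2\le r_{j+1}$, induction gives $|x(t_0+jT)|\le r_j$, and $|x|\le(K+1)r_j$ on the $j$th interval. This implies (7). ∎

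**Corollary 1.** *Every eISS polynomial system of degree $d\ge2$ has an IPSS gain $s\exp(Cs^{d-1})$ for some $C>0$. In the situation of Theorem 1(b), $s+s^d$ is an IPSS gain.*

## 4 When exponential gains are necessary

### 4.1 Lower bounds

The exponential in Theorem 1(a) comes from Gronwall's inequality, and case (b) shows that it can sometimes be avoided. The following property expresses that it cannot.

**Definition 3.** System (2) is *$q$-fragile* if there is $c>0$ such that

- (i) every IPSS gain satisfies $\rho(s)\ge\exp(cs^q)$ for all sufficiently large $s$;
- (ii) every iISS gain satisfies $\rho(s)\ge\exp(cs^q)$ on an unbounded set of values of $s$;
- (iii) the supply of every dissipation-form ISS-Lyapunov function satisfies $\chi(s)\ge\exp(cs^q)$ for all sufficiently large $s$;
- (iv) every zero-input Lyapunov function satisfies $L_V(R)\ge\exp(cR^q)$ for all sufficiently large $R$.

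No restriction is placed here on $\beta$, $\gamma$ or $T$, and the Lyapunov functions may depend on time.

**Theorem 2.** *In each of the following cases there is a polynomial system of degree $d$ that is eISS and $(d-1)$-fragile.*

*(a) $d\ge3$, and the system is time-invariant and input-affine, with $n=5$ and $m=2$.*

*(b) $d\ge13$, and the system has the form $\dot x=F(x)+Bu$ with $B$ constant, $n=7$ and $m=1$.*

*(c) $d=2$, and the system is input-affine with piecewise constant coefficients, $n=2$ and $m=1$.*

*Moreover, system (1) is eISS and $2$-fragile.*

**Corollary 2.** *For system (1) and for the systems constructed for (a) and (b), there is a solution with $|x(t)|\to\infty$ whose input belongs to $L^p(\mathbb R_{\ge0})$ for every $p\in[1,\infty)$.*

### 4.2 Construction of the systems

Put $q=d-1$. All the systems contain a planar component

$$
\dot z=-(1+3b)z+g\,(z_2-\phi z_1)\,Sz+h\,e_2,\qquad
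S=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\quad e_2=\begin{pmatrix}0\\1\end{pmatrix}, \tag{10}
$$

where $b\ge0$, $g$, $h$ and $\phi$ are scalars specified below. The time-invariant systems also use the variables

$$
\dot y=-y+z_1,\qquad \dot w=-w+w(|z|^2-w^2). \tag{11}
$$

**System $\Sigma_0$** is (1). Its state is $(z,y)$, and

$$
q=2,\qquad g=y,\qquad\phi=0,\qquad b=u^2,\qquad h=b(u-z_1).
$$

**System $\Sigma_1$**, for $q\ge2$, has state $(z,y,w,\eta)$ with $\eta\in\mathbb R$, and

$$
\dot\eta=-\eta+u_1,\qquad g=w^{q-2}y,\qquad\phi=0,\qquad b=\eta^2,\qquad h=b(u_2-z_1).
$$

It is input-affine and has degree $q+1$.

**System $\Sigma_2$**, for $q\ge12$, has state $(z,y,w,\eta)$ with $\eta\in\mathbb R^3$. Let

$$
W=1+y^4,\qquad W_1=4y^3(z_1-y),\qquad H=8(1+y^2+z_1^2)^2,
$$

so that $\dot W=W_1$ and $H\ge\max\{8,W,|W_1|\}$. Define

$$
\begin{gathered}
\dot\eta_1=-\eta_1+u,\qquad\dot\eta_2=-H\eta_2+\eta_1,\qquad\dot\eta_3=-H\eta_3+W\eta_1+W_1\eta_2,\\
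P=18|z|^2\big(\eta_2^2+(\eta_3-W\eta_2)^2\big)+36H^2\eta_1^2(\eta_2^2+\eta_3^2),\\
g=w^{q-6}yW,\qquad\phi=2\eta_1^3\eta_3/W,\qquad b=\eta_1^4+P,\qquad h=(\tfrac12\eta_1^4-P)z_1 .
\end{gathered}
$$

Both $g$ and $g\phi$ are polynomials of degree $q-1$, and $P$ has degree $12$. Hence $\Sigma_2$ is polynomial of degree $q+1$, with one additive input.

**System $\Sigma_3$**, for $q=1$, has state $z$, with $\phi=0$ and $h=b(u-z_1)$. Here $g(t)\in\{-1,1\}$ and $b(t)\in\{0,1\}$ are piecewise constant coefficients, chosen in the proof of Theorem 2.

Throughout, conditions on variables that a system does not have are to be ignored.

The idea of the construction is as follows. The field $Sz$ moves $z$ along a logarithmic spiral, so that a counterclockwise half-turn multiplies $|z|$ by $e^\pi$. Inputs smaller than $|z|$ cannot take $z$ counterclockwise across the line $z_2=\phi z_1$, and this gives eISS. The line, however, is alternately attracting and repelling, at a rate of order $|z|^q$. As in delayed loss of stability [11], solutions come exponentially close to it, and an exponentially short pulse can then take them across. In $\Sigma_2$, the competition between $\eta_1^4$ and $\eta_2^2$ is borrowed from examples in which small-time local controllability depends on the control bound; see [9] and [2].

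The proof of Theorem 2 rests on two lemmas, which are proved in Sections 4.3 and 4.4.

**Lemma 1.** *The systems $\Sigma_0,\dots,\Sigma_3$ are eISS. For $\Sigma_3$ this holds for every choice of $g$ and $b$.*

Let $\Omega_r$ be the set of states satisfying

$$
z_2=0,\qquad|z_1|=r,\qquad1\le y/z_1\le4,\qquad r/4\le w\le25r,\qquad\eta=0.
$$

**Lemma 2.** *For each of $\Sigma_0,\dots,\Sigma_3$ there are $C,c_0,r_*>0$ with the following property. If $r\ge r_*$ and $r'\in\{r,2r\}$, every state in $\Omega_r$ can be steered to $\Omega_{r'}$ over a finite time interval of length at least $1$. On this interval,*

$$
r/2\le|x|\le Cr,\qquad|u|\le Cr,
$$

*and $u=0$ outside a set of measure at most $\sigma(r):=\exp(-c_0r^q)$. For $\Sigma_3$, the coefficients $g,b$ on this interval are chosen along with $u$.*

A trajectory given by Lemma 2 will be called a *half-turn*.

**Proof of Theorem 2.** By Lemma 1, only $q$-fragility remains to be shown. Take an integer $r\ge r_*$, a factor $\kappa\in\{1,2\}$ and an integer $N\ge1$. Concatenate $N$ half-turns through $\Omega_r,\Omega_{\kappa r},\dots,\Omega_{\kappa^Nr}$, and set the input to zero at all other times. Call the result an $(r,\kappa,N)$-chain.

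For $\Sigma_3$, each chain comes with piecewise constant coefficients on an interval of length at least $1$. Enumerate the countably many triples $(r,\kappa,N)$ and place these intervals one after another. This fixes $g$ and $b$ on $\mathbb R_{\ge0}$ once and for all. Each chain is then a solution of this single system, for a suitable initial time.

We verify Definition 3 with $c=\tfrac12c_0(3C)^{-q}$.

(i) An interval of length $T$ overlaps at most $T+2$ half-turns. Applying (5) to an $(r,1,N)$-chain therefore gives

$$
r/2\le\beta(Cr,N)+\gamma\big((1+2/T)\,\rho(Cr)\sigma(r)\big).
$$

Let $N\to\infty$. Since $\gamma^{-1}(r/2)\to\infty$ as $r\to\infty$, all large integers $r$ satisfy

$$
\rho(Cr)\sigma(r)\ge1. \tag{12}
$$

For large $s$, take $r=\lfloor s/C\rfloor$. Then $\rho(s)\ge\exp(c_0r^q)\ge\exp(cs^q)$.

(ii) Suppose that an iISS gain satisfies $\rho(s)<\exp(cs^q)$ for all large $s$, and fix $r$. Since $cC^q<c_0$, the sum $E=\sum_{j\ge0}\rho(C2^jr)\sigma(2^jr)$ is finite. Applying (4) to the $(r,2,N)$-chains gives $2^Nr\le\beta(Cr,0)+\gamma(E)$ for every $N$, which is impossible.

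(iii) Integrating (6) along an $(r,1,N)$-chain gives

$$
0\le\alpha_2(Cr)-N\alpha(r/2)+N\chi(Cr)\sigma(r). \tag{13}
$$

Letting $N\to\infty$ shows that $\chi(Cr)\sigma(r)\ge\alpha(r/2)$. Thus (12) holds for $\chi$, and we conclude as in (i).

(iv) We may assume that every $L_V(R)$ is finite. For $|\xi|,|\mu|\le Cr$,

$$
D_f^+V(t,\xi,\mu)\le D_f^+V(t,\xi,0)+L_V(2Cr)L(Cr)|\mu|.
$$

Hence (13) holds with $L_V(2Cr)L(Cr)Cr$ in place of $\chi(Cr)$. As $L$ is a polynomial, $L_V(2Cr)\ge\exp(c_0r^q/2)$ for large integers $r$. For large $R$, take $r=\lfloor R/(2C)\rfloor\ge R/(3C)$. ∎

**Proof of Corollary 2.** Concatenate infinitely many half-turns with $\kappa=2$. Then $|x(t)|\to\infty$, while $\int_0^\infty|u|^p\,dt\le\sum_{j\ge0}(C2^jr)^p\sigma(2^jr)<\infty$. ∎

### 4.3 Proof of Lemma 1

Let $U=\|u\|_\infty<\infty$, and consider a solution on its maximal interval. We first show that, almost everywhere on the set where $|z|>U$,

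$$
|h|\le2b|z|,\qquad z_1(h-\dot\phi z_1)\le b\,|z|\,|z_2-\phi z_1|. \tag{14}
$$

In $\Sigma_0$, $\Sigma_1$ and $\Sigma_3$ we have $\phi=0$ and $h=b(v-z_1)$, where $v$ is a component of $u$. The first inequality is then clear, and

$$
z_1h\le b|z_1|(|z|-|z_1|)\le b|z||z_2|.
$$

In $\Sigma_2$ we have $|h|\le b|z|$, so it suffices to prove that $\dot\phi\ge\frac12\eta_1^4-P$. Put $\bar\eta=\eta_3/W$. Differentiating $\phi=2\eta_1^3\bar\eta$ gives

$$
\dot\phi=2\eta_1^4+6\eta_1^2\bar\eta u+2\eta_1^3Q,\qquad Q=-(H+3)\bar\eta+\frac{W_1}{W}(\eta_2-\bar\eta).
$$

Young's inequality and $|u|\le|z|$ give

$$
6\eta_1^2|\bar\eta u|\le\eta_1^4+9|z|^2\bar\eta^2,\qquad 2|\eta_1^3Q|\le\tfrac12\eta_1^4+2\eta_1^2Q^2.
$$

Since $W\ge1$, we have $\bar\eta^2\le2\eta_2^2+2(\eta_3-W\eta_2)^2$. Also $|Q|\le3H(|\eta_2|+|\eta_3|)$, so that $Q^2\le18H^2(\eta_2^2+\eta_3^2)$. These bounds give $\dot\phi\ge\frac12\eta_1^4-P$, and (14) follows.

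Where $z\ne0$, write $z=|z|(\cos\theta,\sin\theta)$ with $\theta$ continuous. Equation (10) gives

$$
\dot\theta=g(z_2-\phi z_1)+\frac{hz_1}{|z|^2},\qquad
\frac{d}{dt}\big(\log|z|-\theta\big)=-1-3b+\frac{h(z_2-z_1)}{|z|^2}. \tag{15}
$$

Let $|z|>U$ on $[s,t]$. By (14) and $2\sqrt2<3$, the second derivative displayed in (15) is at most $-1$ there.

To bound the increase of $\theta$, let $\vartheta=\arctan\phi$ and $\psi=\theta-\vartheta$. Then $z_2-\phi z_1=|z|\sqrt{1+\phi^2}\,\sin\psi$, and

$$
\dot\psi=g(z_2-\phi z_1)+\frac{z_1(h-\dot\phi z_1)}{|z|^2}+\dot\phi\,(\cos^2\theta-\cos^2\vartheta).
$$

Since $|\cos^2\theta-\cos^2\vartheta|\le|\sin\psi|$, (14) implies

$$
\dot\psi\le\Big((|g||z|+b)\sqrt{1+\phi^2}+|\dot\phi|\Big)|\sin\psi|,
$$

with a coefficient that is essentially bounded on $[s,t]$. Let $j\pi$ be the least multiple of $\pi$ with $j\pi\ge\psi(s)$. Gronwall's inequality applied to $\max\{\psi-j\pi,0\}$ shows that $\psi(t)\le j\pi$. Thus $\theta(t)\le\theta(s)+2\pi$, and $|z(t)|\le e^{2\pi}e^{-(t-s)}|z(s)|$. Letting $s$ decrease to the last time at which $|z|=U$, or to $t_0$ if there is none, yields

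$$
|z(t)|\le e^{2\pi}\max\{e^{-(t-t_0)}|z(t_0)|,\,U\}. \tag{16}
$$

Now take the remaining scalar variables in the order $y$, $w$, and then the components of $\eta$. For such a variable $v$, let $\omega$ be the sum of $U$, $|z|$ and the absolute values of the preceding variables. The equations show that $\frac{d}{dt}|v|\le-|v|/2$ whenever $|v|>2\omega$. Consequently,

$$
|v(t)|\le\max\Big\{e^{-(t-t_0)/2}|v(t_0)|,\ 2\sup_{t_0\le s\le t}e^{-(t-s)/2}\omega(s)\Big\}.
$$

Starting from (16), induction gives (3) with $\lambda=1/2$. By causality, this bound also gives forward completeness for every input. ∎

### 4.4 Proof of Lemma 2

Set

$$
\Lambda=(r/4)^q,\qquad\varepsilon=2e^{-\Lambda/200}.
$$

The following lemma, proved in Section 4.5, supplies the pulses.

**Lemma 3.** *For each of $\Sigma_0,\dots,\Sigma_3$ there is $C_1$ such that the following holds for all large $r$. Suppose that initially*

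$$
r/2\le|z|\le25r,\qquad|y|,|w|\le25r,\qquad\eta=0,\qquad\theta\in\{j\pi-\varepsilon,\ j\pi\}
$$

*for some integer $j$. Then some input with $|u|\le C_1r$ and duration at most $\varepsilon^{1/5}$ increases $\theta$ by exactly $\varepsilon$ and ends with $\eta=0$. Meanwhile, the state stays within distance $1$ of its initial value. For $\Sigma_3$, take $b=1$ and either constant value of $g$.*

Outside the pulses we set $u=0$, and also $b=0$ in $\Sigma_3$. Then $\eta$ remains zero and $b=h=\phi=0$. The resulting equations are invariant under $(z,y,g)\mapsto(-z,-y,-g)$, and Lemma 3 covers every $j$. It therefore suffices to treat $z_1=r$, with $\theta=0$. For $\Sigma_3$ we then take $g=1$.

Let $r$ be large. In each of the four steps below, $r/2\le|z|\le25r$. Under this condition, (11) preserves $|y|\le25r$ and $r/4\le w\le25r$.

*Step 1.* Apply Lemma 3. Afterwards $\theta=\varepsilon$, $\big||z|-r\big|\le1$ and $r-1\le y\le4r+1$.

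*Step 2.* Apply zero input, and measure time from the start of this step. By (15),

$$
\dot\theta=g|z|\sin\theta,\qquad|z(t)|=|z(0)|\,e^{\theta(t)-\varepsilon-t}.
$$

The angle remains in $(0,\pi)$. For $t\le1/100$ we thus have $r/2\le|z|\le24r$. Since $|\dot y|\le50r$, we also have $r/4\le y\le5r-1$. It follows that $g|z|\ge\Lambda$ in all four systems, and so

$$
\frac{d}{dt}\log\tan(\theta/2)=g|z|\ge\Lambda.
$$

To take $\theta$ from $\varepsilon$ to $\pi-\varepsilon$, the function $\log\tan(\theta/2)$ must increase by

$$
2\log\cot(\varepsilon/2)\le2\log(2/\varepsilon)=\Lambda/100.
$$

Hence $\theta$ reaches $\pi-\varepsilon$ by time $1/100$, and the step ends at that moment. Since $22<e^{\pi-0.01}<e^\pi<24$, we then have $22r+1\le|z|\le24r-1$.

*Step 3.* Apply Lemma 3 again. Afterwards $z=(-R,0)$ with $22r\le R\le24r$, and $0\le y\le5r$. In particular, $-1/4\le y/z_1\le0$.

*Step 4.* Apply zero input for the time $\tau=\log(R/r')\in[\log11,\log24]\subset[2,4]$. During this step,

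$$
z_2=0,\qquad\dot z_1=-z_1,\qquad\frac{d}{dt}(y/z_1)=1.
$$

At the end, $|z_1|=r'$ and $1\le y/z_1\le4$. Because $|z|\ge r'$ throughout, $\dot w\ge w$ whenever $0<w\le r'/4$. Initially $w\ge r'/8$, so finally $w\ge r'/4$. The final state therefore lies in $\Omega_{r'}$.

The total duration is at least $2$, and the bounds on $|x|$ and $|u|$ hold for a suitable $C$. The input is nonzero for a time of at most $2\varepsilon^{1/5}$. For large $r$ this is less than $\exp(-c_0r^q)$ with $c_0=4^{-q}/2000$. ∎

### 4.5 Proof of Lemma 3

Let $\delta_*=\varepsilon^{1/5}$ and $\zeta(s)=\sin^2(\pi s)$. Both $\zeta$ and $\zeta'$ vanish at $0$ and $1$, and

$$
\int_0^1\zeta^2\,ds=\frac38,\qquad\int_0^1(\zeta')^4\,ds=\frac{3\pi^4}{8}.
$$

For each $\delta\in(0,\delta_*]$, define a pulse on $[0,\delta]$ as follows.

- In $\Sigma_0$ and $\Sigma_3$, take $u=3z_1(0)$.
- In $\Sigma_1$, take $u_2=3z_1(0)$ and $u_1=\zeta'(t/\delta)+\delta\zeta(t/\delta)$, so that $\eta=\delta\zeta(t/\delta)$.
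- In $\Sigma_2$, solve (10) and (11) after substituting
$$\eta_2=20r\delta^2\zeta(t/\delta),\qquad\eta_1=\dot\eta_2+H\eta_2,\qquad\eta_3=W\eta_2,$$
and then set $u=\dot\eta_1+\eta_1$. Since $\dot W=W_1$, all three equations for $\eta$ are satisfied.

Asymptotic notation refers to $r\to\infty$, uniformly in $\delta$, $t$ and the initial state. Any polynomial in $r$, multiplied by $\delta_*$, is $o(1)$.

While $(z,y,w)$ is within distance $1$ of its initial value, we have $\eta=o(1)$, and the right-hand sides of (10) and (11) are bounded by a polynomial in $r$. Hence the pulses are defined on all of $[0,\delta]$, the state moves by $o(1)$, and $\eta=0$ at both ends. In $\Sigma_2$, $H$ and $\dot H$ are polynomially bounded as well, so

$$
\eta_1=r\delta\big(20\zeta'(t/\delta)+o(1)\big),\qquad u=20r\zeta''(t/\delta)+o(1).
$$

Thus $|u|\le C_1r$ in every case.

Put $\psi=\theta-j\pi$, so that $\psi=o(1)$. By (15), $\dot\psi=a(t)\psi+\nu(t)$, where

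$$
a=(-1)^jg|z|\frac{\sin\psi}{\psi}=O(r^q),\qquad\nu=\frac{hz_1}{|z|^2}-g\phi z_1.
$$

Variation of constants gives

$$
\psi(\delta)=(1+o(1))\psi(0)+I,\qquad I=\int_0^\delta(1+o(1))\,\nu(t)\,dt. \tag{17}
$$

We claim that $I\ge3\delta^5$ for large $r$. In $\Sigma_0$, $\Sigma_1$ and $\Sigma_3$ we have $\nu=(2+o(1))b$ and $\int_0^\delta b\,dt\ge3\delta^3/8$, which proves the claim. In $\Sigma_2$, the term $\eta_3-W\eta_2$ vanishes. Up to factors polynomial in $r$, the term $g\phi z_1$ is $O(\delta^5)$ and the second summand of $P$ is $O(\delta^6)$. Therefore

$$
\nu=400\,r^4\delta^4\Big(200\,\zeta'(t/\delta)^4-18\,\frac{|z(0)|^2}{r^2}\,\zeta(t/\delta)^2+o(1)\Big).
$$

Using $|z(0)|\le25r$, we obtain

$$
I\ge150\,r^4\delta^5\big(200\pi^4-11250+o(1)\big)\ge3\delta^5.
$$

For $\delta=\delta_*$, (17) now gives $\psi(\delta_*)\ge-2\varepsilon+3\varepsilon\ge\psi(0)+\varepsilon$. After time is rescaled to $[0,1]$, the equations depend smoothly on $\delta\in[0,\delta_*]$. The final value of $\psi$ is therefore continuous in $\delta$, and tends to $\psi(0)$ as $\delta\to0$. By the intermediate value theorem, it equals $\psi(0)+\varepsilon$ for some $\delta\in(0,\delta_*]$. ∎

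## 5 Conclusion

The growth of the gain needed to pass from ISS to IPSS was determined, up to the constant in the exponent, for eISS polynomial systems of degree $d\ge2$. Specifically, (i) a gain $s\exp(Cs^{d-1})$ always exists, (ii) some systems admit no IPSS gain and no dissipation-form supply growing more slowly than $\exp(cs^{d-1})$, and (iii) this persists for time-invariant input-affine systems if $d\ge3$, and for a single additive input if $d\ge13$. Additive inputs with a constant matrix of rank $n$, on the other hand, always admit a polynomial gain. Two cases remain open: time-invariant quadratic systems, and time-invariant systems of degree below $13$ with additive inputs of lower rank.
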